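\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Myopic Information Gain for Arbitrary Targets:\\ Generic Consistency \& Exact Bayes Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sequential Bayesian experiments in which only a function of the parameter is of interest. Is it safe to choose each experiment by its one-step information about that function? This rule underlies entropy search and information-based Bayesian algorithm execution, and it is known to be consistent when the target is the whole parameter. With nuisance parameters it can fail, and we show that it can fail even for the Pareto set of a Gaussian linear bandit. We first prove that such failures are exceptional. For finitely many actions, any identifiable target, and any likelihood with finite mutual information, the rule is consistent under almost every Gaussian prior. The same holds for almost every Dirichlet prior in categorical models. With linear Gaussian observations, one initial play of each action removes the exceptional priors altogether. We then determine the cost of myopia. For correlated Gaussian arms and any polyhedral target, the smallest Bayes error after $T$ adaptive observations is $(C^*+o(1))/\sqrt T$, with an explicit constant $C^*$. The myopic rule attains this constant, without forced exploration or knowledge of $T$, for a class of targets that includes Pareto sets, constrained optima, rankings and shortest paths. For these targets, planning ahead gives no first-order improvement.
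\end{abstract}

\section{Introduction}

Experiments are often run to answer one question about a system with many unknowns: where a function is largest \citep{villemonteix2009,hennig2012}, which designs are Pareto optimal \citep{hernandez2016}, or what a given algorithm would output if it could see the whole function \citep{neiswanger2021}. The methods in these papers share a principle that goes back to \citet{lindley1956}. At each round they select the action whose outcome has the largest mutual information with the answer. We call this the myopic rule, and we call the map from parameters to answers the target.

When the target is the whole parameter, the myopic rule is consistent and asymptotically efficient under regularity conditions \citep{paninski2005,kujala2016}. When it is the best action, the information ratio connects information gain to simple regret \citep{russo2018}. Neither argument applies to a general target, because observations that are jointly informative can be useless one at a time \citep[see also][]{golovin2010}. Take three arms with independent standard normal means, observed in Gaussian noise, and the target $(\operatorname{sign}(\theta_1\theta_2),\operatorname{sign}\theta_3)$. Arms 1 and 2 have zero gain, while arm 3 always has positive gain. The rule plays arm 3 forever and never learns the first half of the answer.

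The supermartingale theory of \citet{bect2019} addresses this concern for greedy designs. It requires showing that zero gain forces zero uncertainty, which they do for four criteria other than entropy, and it leaves convergence rates open. For algorithm execution, \citet{cheng2024} prove consistency of a different rule, posterior sampling, on a restricted class of targets. To our knowledge, two questions about the myopic rule have remained unanswered. When is it consistent for a general target? How much accuracy does it lose against an optimally planned design?

We approach the first question with an idea of \citet{elahi2026}. In their study of multi-objective bandit regret, they observe that the predictive laws under two candidate Pareto sets differ by an analytic function of the Dirichlet prior parameters. There are only countably many posterior updates. Under a non-degeneracy hypothesis, almost every prior therefore keeps the candidates separated at every finite history. This alone does not give consistency, since the separation may vanish in the limit. We extend the argument to limiting posteriors, in which some actions have been observed infinitely often, and we prove that the non-degeneracy we need holds automatically.

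The second question requires a quantitative form of separation. The same authors point out that averaging environments with a common Pareto set can change that set, so the regions on which the answer is constant need not be convex. We use a monotonicity property instead, and it is strong enough to identify the leading constant of the error. Earlier work on Bayesian identification gives error bounds of order $T^{-1/2}$ for the best arm using elimination \citep{atsidakou2022}. For the Pareto set, \citet{elahi2026} obtain $O((\log T/T)^{1/4})$ from a policy that also controls regret. Our contributions are the following.
\begin{itemize}
\item We prove that the myopic rule is consistent for every identifiable target under almost every prior in three broad families (Theorem~\ref{thm:consistency}). In linear Gaussian models, one initial play of each action suffices under every prior (Corollary~\ref{cor:oneplay}). Exceptional priors exist even for Pareto sets (Proposition~\ref{prop:failure}).
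\item We find the exact first-order Bayes error of adaptive sampling for every polyhedral target with correlated Gaussian arms (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item We show that the unmodified myopic rule attains this error for all ordered targets, a class that contains the Pareto set (Theorem~\ref{thm:upper}).
\end{itemize}

\section{Problem Setup and Preliminaries}

Let $\cA$ be a set of $K<\infty$ actions, and let $\theta\in\Theta$ have prior $p$. Given $\theta$, the observations $Y_{a,i}\sim P^a_\theta$, for $a\in\cA$ and $i\ge1$, are independent. The $i$-th play of $a$ reveals $Y_{a,i}$. All spaces are standard Borel, and all maps and kernels are Borel. A policy may use an independent random seed $U$. Let $\cF_t$ be generated by $U$ and the first $t$ observations, so that the next action $A_{t+1}$ is $\cF_t$-measurable. For $t\le\infty$, we write $N_t(a)$ for the number of plays of $a$, $p_t$ for the posterior, and $\Prob_t,\E_t$ for conditioning on $\cF_t$. We assume that $I(\theta;Y_{a,1})<\infty$ for every $a$ under the prior in use.

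A \emph{target} is a map $S$ on $\Theta$, and the answer is $S^*=S(\theta)$. It need not be discrete. We assume that it is \emph{identifiable}: $S(\theta)=S(\theta')$ whenever $P^a_\theta=P^a_{\theta'}$ for all $a$. For a law $\mu$ on $\Theta$, let $I(\mu,a)$ be the mutual information between $S(\theta)$ and $Y$ when $\theta\sim\mu$ and $Y\sim P^a_\theta$. Put $I_t(a)=I(p_t,a)$ and $\bar I_t=\max_aI_t(a)$. Algorithm~\ref{alg:myopic} with $n_0=0$ is the myopic rule.

\begin{algorithm}[h]
\caption{Myopic Information Sampling}
\label{alg:myopic}
\KwIn{Prior $p$, target $S$, number of initial plays $n_0\ge0$}
Play each action $n_0$ times\;
\For{$t=Kn_0,\,Kn_0+1,\dots$}{
Choose $A_{t+1}\in\arg\max_{a\in\cA}I_t(a)$, breaking ties in any measurable way\;
Play $A_{t+1}$ and compute the posterior $p_{t+1}$\;
}
\end{algorithm}

A policy is \emph{consistent} if, almost surely, $S$ is constant $p_\infty$-almost everywhere. By martingale convergence, this implies $\Prob_t(S^*\in F)\to\mathbf 1\{S^*\in F\}$ almost surely for every Borel set $F$ of answers. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

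\section{Learning to Identify an Arbitrary Target}

Call a law $\mu$ on $\Theta$ \emph{stalled} if $I(\mu,a)=0$ for every action although $S$ is not $\mu$-almost everywhere constant. The first lemma shows that reaching a stalled limit is the only way for the myopic rule to fail.

\begin{lemma}[No information remains in the limit]
\label{lem:limit}
Under Algorithm~\ref{alg:myopic}, almost surely $I(p_\infty,a)=0$ for every $a\in\cA$.
\end{lemma}

Following the plan of \citet{paninski2005} and \citet{kujala2016}, the proof shows that an action played infinitely often eventually carries almost no information about $\theta$. It uses only that $I_t(A_{t+1})\to0$ implies $\bar I_t\to0$. The consistency results below therefore also hold for approximate maximizers satisfying $I_t(A_{t+1})\ge\gamma\bar I_t-\varepsilon_t$, with $\gamma>0$ and $\varepsilon_t\to0$.

To exclude stalled limits, we vary the prior. Given a statistic $\psi:\Theta\to\R^q$ and a law $\mu$, write $\mu^\lambda(d\theta)\propto e^{\ip{\lambda}{\psi(\theta)}}\mu(d\theta)$. We consider the priors $p^\lambda$ obtained in this way from a base law $p^0$. Here $\lambda$ ranges over an open convex set $\Lambda\ni0$ on which the normalizing constant is finite.

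\begin{assumption}[Rich family]
\label{ass:rich}
One of the following holds.
\begin{enumerate}
\item[(a)] $\Theta\subseteq\R^n$, and $\psi$ lists all $\theta_i$ and all $\theta_i\theta_j$ with $i\le j$. The likelihood is arbitrary.
\item[(b)] The observation space is finite, and $P^a_\theta(y)=e^{\ip{\lambda_{a,y}}{\psi(\theta)}}$ for vectors satisfying $\Lambda+\lambda_{a,y}\subseteq\Lambda$.
\item[(c)] $\Theta=\R^n$, $P^a_\theta=\cN(M_a\theta,\Gamma_a)$ with $\Gamma_a\succ0$, and $\psi(\theta)=(M_a\theta)_{a\in\cA}$.
\end{enumerate}
\end{assumption}

Case (a) includes the nonsingular Gaussian priors, whose natural parameter is a diffeomorphic image of the mean and covariance. Case (b) includes products of Beta or Dirichlet priors for categorical observations, with $\psi$ listing the logarithms of the category probabilities.

\begin{proposition}[Generic separation, including at the limit]
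\label{prop:generic}
Under Assumption~\ref{ass:rich}, there is a Lebesgue-null set $\Lambda_0\subset\Lambda$ with the following property. For every prior $p^\lambda$ with $\lambda\notin\Lambda_0$ and every policy, almost surely none of $p_0,p_1,\dots,p_\infty$ is stalled.
\end{proposition}

For Pareto sets, Dirichlet priors and finite $t$, this is the conclusion of Theorem~1 of \citet{elahi2026}, now without their witness hypothesis. The proof writes the dependence between answer and observation as an integral over two independent posterior draws, which is analytic in $\lambda$. Each case of Assumption~\ref{ass:rich} prevents these functions from all vanishing identically unless the answer is known. Although there are uncountably many limiting posteriors, there are only countably many limiting count vectors, and Fubini's theorem handles each of them.

\begin{theorem}
\label{thm:consistency}
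Under Assumption~\ref{ass:rich}, for every identifiable target and every $n_0\ge0$, Algorithm~\ref{alg:myopic} is consistent under $p^\lambda$ for Lebesgue-almost every $\lambda\in\Lambda$. The exceptional set does not depend on $n_0$ or on the tie-breaking rule.
\end{theorem}

Thus an arbitrarily small random perturbation of the hyperparameters, drawn from a density, gives a prior under which the rule is consistent. A related effect, in which perturbation lets a greedy method escape parities, is known for decision-tree learning \citep{brutzkus2020}. In linear Gaussian models, the noise in the first observations supplies the perturbation.

\begin{corollary}
\label{cor:oneplay}
Let $P^a_\theta=\cN(M_a\theta,\Gamma_a)$ with $\Gamma_a\succ0$. For every prior, Gaussian or not, and every identifiable target, Algorithm~\ref{alg:myopic} with $n_0=1$ is consistent.
\end{corollary}

In particular, exact information-based algorithm execution with a Gaussian process prior on a finite domain is consistent for every base algorithm, once each point has been observed with Gaussian noise. The initial plays cannot be omitted, even for a natural target.

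\begin{proposition}
\label{prop:failure}
There is a linear Gaussian model with a standard normal prior on $\R^3$, six arms and four objectives in which Algorithm~\ref{alg:myopic}, with $n_0=0$ and the Pareto set as target, plays a single arm forever. At every time, every estimate of the Pareto set is then wrong with probability at least $1/2$.
\end{proposition}

\section{Learning to Minimize the Probability of Error}
\label{sec:error}

We next compare the myopic rule with the best planned policy. Let $\theta=(\theta_a)_{a\in\cA}$ with $\theta_a\in\R^d$, let the prior be $\cN(m,\Sigma)$ with any $\Sigma\succ0$, and let $P^a_\theta=\cN(\theta_a,I_d)$. Known nonsingular noise covariances reduce to this case by a linear change of variables in each block. From now on, $p$ and $p_t$ also denote densities.

A finite-valued target is \emph{polyhedral} if there are finitely many distinct hyperplanes $H_k=\{\theta:\ip{u_k}{\theta}=b_k\}$, with $|u_k|=1$, such that $S$ is constant on each connected component of their complement. Let $\partial_k$ consist of the points of $H_k$ that lie on no other hyperplane and have different answers on their two sides. We assume that some $\partial_k$ is nonempty. With $\sigma$ denoting surface measure and $\|u\|_*=\sum_a|u_a|$, define
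\[
C^*=\sqrt{\frac2\pi}\,\sum_k\|u_k\|_*\int_{\partial_k}p\,d\sigma .
\]

\begin{theorem}
\label{thm:lower}
For every polyhedral target, and any policies and $\cF_T$-measurable estimates $\hat S_T$, both of which may depend on $T$,
\[
\liminf_{T\to\infty}\sqrt T\;\Prob(\hat S_T\ne S^*)\ge C^*.
\]
\end{theorem}

As with Bayesian simple regret \citep{komiyama2023}, the leading term comes from near ties. The constant $C^*$ is what a learner achieves if it is told which hyperplane $H_k$ is close to $\theta$ and then plays each arm in proportion to $|u_{k,a}|$. This is the classical optimal allocation for estimating $\ip{u_k}{\theta}$ \citep{elfving1952}. The myopic rule finds this allocation under the following condition.

\begin{assumption}[Ordered target]
\label{ass:ordered}
Each block $\R^d$ has a basis with the following property. For every basis vector $f$, viewed in $\R^{Kd}$, there is an injective integer ranking $g$ of the answers such that $g(S(\theta))\le g(S(\theta+xf))$ whenever $x>0$ and neither point lies on a hyperplane $H_k$.
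\end{assumption}

It suffices to give a score that strictly increases whenever the answer changes along $f$, and to rank by that score.
\begin{itemize}
\item \emph{Pareto set.} Raising a coordinate of arm $a$ can only add $a$ or remove other arms. Score a set $\alpha$ by $\mathbf 1\{a\in\alpha\}-|\alpha\setminus\{a\}|$.
\item \emph{Linear optimization.} If $S(\theta)=\arg\max_\alpha\{\ip{c_\alpha}{\theta}+\beta_\alpha\}$ with distinct $c_\alpha$, use the score $\ip{c_\alpha}{f}$. This covers the best arm, top sets, rankings, level sets and shortest paths.
\item \emph{Best feasible arm.} Raising the objective of $a$ can only switch the answer to $a$. Raising its cost can only switch the answer away from $a$.
\end{itemize}
Any tuple of ordered targets is also ordered, by adding their rankings.

\begin{theorem}
\label{thm:upper}
Let $S$ be polyhedral, and let $\hat S_T$ be a most probable answer under $p_T$. Under Assumption~\ref{ass:ordered}, Algorithm~\ref{alg:myopic} with $n_0=0$ satisfies
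\[
\lim_{T\to\infty}\sqrt T\;\Prob(\hat S_T\ne S^*)=C^*.
\]
Without Assumption~\ref{ass:ordered}, the same limit holds with $n_0=\lceil T^{0.99}\rceil$.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} show that $C^*$ is the optimal constant for every polyhedral target. For ordered targets, the ratio between the error of the myopic rule and that of the optimal $T$-step dynamic program tends to one. For the Pareto set, $\|u_k\|_*=\sqrt2$, and equal allocation is asymptotically worse by a factor of at least $\sqrt{K/2}$ (Appendix~\ref{app:lower}).

The proof rests on a separation inequality, Lemma~\ref{lem:separation}, which bounds the posterior weight of each boundary piece by the largest available gain. Monotonicity prevents different pieces from cancelling. One consequence is $\bar I_t\ge c\,\Prob_t(\hat S_t\ne S^*)/(1+t)$ at every history. This is an information form of the decaying separation that \citet{elahi2026} assume. When the rule selects an arm that has already been played often, all gains must be small, and the inequality forces the remaining uncertainty onto one hyperplane. The gains are then nearly proportional to the variance reductions for its normal vector, which produces the optimal allocation.

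\section{Conclusion}

With finitely many actions, maximizing one-step information is generically consistent for any identifiable target, although it can fail under symmetric priors. For Pareto sets and other ordered polyhedral targets with nonsingular Gaussian priors, it also attains the optimal Bayes error, including the leading constant. Our guarantees assume that the parameter is drawn from the learner's prior. Theorem~\ref{thm:upper} is asymptotic and concerns exact information gains. Generic consistency for infinite action sets remains open, as does the rate for unordered targets after only one initial play of each action.

\appendix
\section{Technical appendices and supplementary material}

\subsection{Measure-Theoretic Preliminaries}

Fix countable algebras $\mathcal G$ and $\mathcal B$ that generate the Borel sets of answers and of observations. For $F\in\mathcal G$, $a\in\cA$ and $B\in\mathcal B$, put $g(\theta)=\mathbf 1\{S(\theta)\in F\}$ and $h(\theta)=P^a_\theta(B)$, and define
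\begin{equation}
\label{eq:cov}
\Delta_{F,a,B}(\mu)=\operatorname{Cov}_\mu(g,h)=\frac12\iint\bigl(g(\theta)-g(\theta')\bigr)\bigl(h(\theta)-h(\theta')\bigr)\,\mu(d\theta)\,\mu(d\theta').
\end{equation}
Then $I(\mu,a)=0$ if and only if $\Delta_{F,a,B}(\mu)=0$ for all $F,B$. Also, $S$ is $\mu$-almost everywhere constant if and only if $\mu(g)\in\{0,1\}$ for all $F$. Being stalled is therefore a Borel condition. We use three standard facts.
\begin{enumerate}
\item[(F1)] Relative entropy is the supremum of its values on finite partitions drawn from a generating algebra \citep{gray2011}.
\item[(F2)] For Borel maps between standard Borel spaces, a map that is constant on the fibres of a second map is measurable with respect to the $\sigma$-field generated by the second. This follows from Lusin's separation theorem \citep{kechris1995}.
\item[(F3)] A Laplace transform of a finite signed measure that converges absolutely on $\Lambda$ is real-analytic there. Its zero set is therefore Lebesgue-null unless it vanishes identically \citep{mityagin2020}, in which case the measure is zero.
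\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:limit}}

\begin{proof}
Fix $a$. Let $\bar P_t=\int P^a_\theta\,p_t(d\theta)$ and $D(\theta)=\KL(P^a_\theta\|\bar P_0)$, so that $\E D(\theta)=I(\theta;Y_{a,1})<\infty$. The information about $\theta$ in a fresh play of $a$ under $p_t$ equals $\E_tD(\theta)-\KL(\bar P_t\|\bar P_0)$. By data processing,
\begin{equation}
\label{eq:golden}
I_t(a)\le\E_tD(\theta)-\KL(\bar P_t\|\bar P_0).
\end{equation}
Consider the event $\{N_\infty(a)=\infty\}\in\cF_\infty$. On it, the strong law expresses each $P^a_\theta(B)$, $B\in\mathcal B$, as a limit of observed frequencies. By (F1), $D(\theta)$ is a measurable function of these numbers. Martingale convergence gives $\E_tD(\theta)\to D(\theta)$ and $\bar P_t(B)\to P^a_\theta(B)$ almost surely on this event. By (F1) again, $\liminf_t\KL(\bar P_t\|\bar P_0)\ge D(\theta)$. Hence \eqref{eq:golden} gives $I_t(a)\to0$ there.

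Since $\cA$ is finite, from some time on only infinitely played actions are chosen. Thus $\bar I_t=I_t(A_{t+1})\to0$ almost surely. Pinsker's inequality gives $|\Delta_{F,a,B}(p_t)|\le\sqrt{\bar I_t/2}$, and martingale convergence gives $\Delta_{F,a,B}(p_t)\to\Delta_{F,a,B}(p_\infty)$. All of these countably many limits are zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}

\begin{lemma}
\label{lem:tilt}
Under Assumption~\ref{ass:rich}, let $\mu$ be a law with $\int e^{\ip\lambda\psi}d\mu<\infty$ for all $\lambda\in\Lambda$. Then $\{\lambda\in\Lambda:\mu^\lambda\text{ is stalled}\}$ is Lebesgue-null.
\end{lemma}

\begin{proof}
Suppose that this set has positive measure. Write $G(\theta,\theta')$ for the integrand in \eqref{eq:cov}. Up to a positive factor, $\Delta_{F,a,B}(\mu^\lambda)$ equals
\begin{equation}
\label{eq:laplace}
\iint G(\theta,\theta')\,e^{\ip{\lambda}{\psi(\theta)+\psi(\theta')}}\,\mu(d\theta)\,\mu(d\theta').
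\end{equation}
By (F3), each of these functions vanishes identically. So $I(\mu^\lambda,a)=0$ for all $a$ and all $\lambda\in\Lambda$. We show that $S$ is then $\mu$-almost everywhere constant. This is a contradiction, because every $\mu^\lambda$ is equivalent to $\mu$.

\emph{Case (a).} The sum $\psi(\theta)+\psi(\theta')$ determines $\theta+\theta'$ and
\[
(\theta-\theta')(\theta-\theta')^\top=2(\theta\theta^\top+\theta'\theta'^\top)-(\theta+\theta')(\theta+\theta')^\top .
\]
It therefore determines the unordered pair $\{\theta,\theta'\}$. As $G$ is symmetric, (F2) makes it a measurable function of this sum. By \eqref{eq:laplace} and (F3), its conditional expectation given the sum is zero under $\mu\otimes\mu$. Hence $G=0$ almost everywhere, simultaneously for all $F,a,B$. For almost every pair, either $S(\theta)=S(\theta')$ or $P^a_\theta=P^a_{\theta'}$ for all $a$. The second alternative implies the first by identifiability. So $S$ is almost everywhere constant.

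\emph{Case (b).} Observing $y$ from action $a$ turns $\mu^\lambda$ into $\mu^{\lambda+\lambda_{a,y}}$. Since $I(\mu^\lambda,a)=0$, this does not change the law of $S^*$. By induction from $\lambda=0$, under the prior $\mu$ the answer is independent of every finite collection of observations. By the strong law, it is independent of $(P^a_\theta(y))_{a,y}$. Identifiability and (F2) make it a measurable function of this vector, so it is constant.

\emph{Case (c).} Under $\mu^\lambda$, the statistic $\psi$ is integrable because $\Lambda$ is open. Each $g$ is independent of an observation whose conditional mean is $M_a\theta$, so
\[
\nabla_\lambda\,\mu^\lambda(g)=\operatorname{Cov}_{\mu^\lambda}(g,\psi)=0.
\]
Thus $\int(g-\mu(g))e^{\ip\lambda\psi}d\mu=0$ on $\Lambda$, and (F3) gives $\E_\mu[g\mid\psi]=\mu(g)$. Identifiability and (F2) make $g$ a measurable function of $\psi$. Hence every $g$ is almost everywhere constant.
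\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
\textbf{Step 1: A fixed count vector.}
For $\mathbf n\in\{0,1,\dots,\infty\}^{\cA}$, let $Y^{\mathbf n}$ collect the first $n_a$ observations of each action $a$. Let $\mu_y$ be the conditional law of $\theta$ given $Y^{\mathbf n}=y$ under the prior $p^0$. For almost every $y$, the integral $\int e^{\ip\lambda\psi}d\mu_y$ is finite for all rational $\lambda\in\Lambda$, and hence for all $\lambda\in\Lambda$ by convexity.

By Lemma~\ref{lem:tilt} and Fubini's theorem, there is a null set $\Lambda_{\mathbf n}$ such that, for $\lambda\notin\Lambda_{\mathbf n}$, the law $\mu_y^\lambda$ is not stalled for almost every $y$. Under the prior $p^\lambda$, the posterior given $Y^{\mathbf n}=y$ is $\mu_y^\lambda$, and the law of $Y^{\mathbf n}$ is equivalent to its law under $p^0$. Let $\Lambda_0$ be the countable union of the sets $\Lambda_{\mathbf n}$.

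\textbf{Step 2: Adaptive counts.}
Fix $\lambda\notin\Lambda_0$, a policy, and $t\le\infty$. Run the policy on $(U,Y^{\mathbf n})$, substituting a fixed value for every missing observation. This run agrees with the true one until a missing observation is requested. Hence the event $\{N_t=\mathbf n\}$ belongs to both $\cF_t$ and $\sigma(U,Y^{\mathbf n})$, and these two $\sigma$-fields have the same trace on it. Conditional expectations given the two fields agree almost surely on such an event \citep[Lemma~6.2]{kallenberg2002}. Since $U$ is independent of the parameter and the observations, $p_t=\mu^\lambda_{Y^{\mathbf n}}$ almost surely on $\{N_t=\mathbf n\}$. Step~1 and a countable union over $\mathbf n$ and $t$ finish the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:consistency} and Corollary~\ref{cor:oneplay}}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
For $\lambda\notin\Lambda_0$, almost surely $p_\infty$ has zero gain for every action by Lemma~\ref{lem:limit}, and is not stalled by Proposition~\ref{prop:generic}. So $S$ is constant $p_\infty$-almost everywhere.
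\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oneplay}]
Take $\psi(\theta)=(M_a\theta)_a$ and
\[
p^0(d\theta)\propto\exp\Bigl(-\tfrac12\sum_a(M_a\theta)^\top\Gamma_a^{-1}M_a\theta\Bigr)\,p(d\theta).
\]
All exponential moments of $\psi$ under $p^0$ are finite, so Assumption~\ref{ass:rich}(c) holds with $\Lambda$ the whole space. After the initial plays, the posterior is $p^\lambda$ with $\lambda=(\Gamma_a^{-1}Y_{a,1})_a$. This vector has a density, so it avoids $\Lambda_0$ almost surely. Conditionally on the initial observations, Proposition~\ref{prop:generic} applies to the rest of the run and shows that $p_\infty$ is almost surely not stalled. Lemma~\ref{lem:limit} gives consistency.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:failure}}

\begin{proof}
Let $(\xi_1,\xi_2,\zeta)\sim\cN(0,I_3)$, and put $x_j=\xi_1\cos(2\pi j/3)+\xi_2\sin(2\pi j/3)$ for $j=0,1,2$. These three variables are exchangeable and sum to zero. The arms have standard normal noise and the following means.
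\[
\begin{array}{lll}
1:\ (-2x_2,\ x_2/2,\ 1,\ 3), & 2:\ (-x_1/2,\ 2x_1,\ 2,\ 2), & 3:\ (-x_1/2,\ -x_1,\ 3,\ 1),\\[2pt]
4:\ (x_0,\ -x_0,\ 0,\ 0), & 5:\ (\zeta,\ 0,\ 5,\ -1), & 6:\ (0,\ 0,\ 5,\ -1).
\end{array}
\]
The last two coordinates allow only two kinds of dominance: arms 1, 2 or 3 may dominate arm 4, and one of arms 5 and 6 may dominate the other. In the first two coordinates, arms 1, 2 and 3 exceed arm 4 by
\[
\bigl(x_1-x_2,\ \tfrac12(x_0-x_1)\bigr),\qquad\bigl(\tfrac12(x_2-x_0),\ x_1-x_2\bigr),\qquad\bigl(\tfrac12(x_2-x_0),\ x_0-x_1\bigr).
\]
Ignoring ties, arm 4 is dominated exactly when $x_0>x_1>x_2$, $x_1>x_2>x_0$ or $x_2>x_0>x_1$. Let $\chi$ indicate this event. The Pareto set and $(\chi,\operatorname{sign}\zeta)$ determine each other almost surely.

Exchanging the two variables other than $x_j$ preserves the joint law, fixes $x_j$ and flips $\chi$. So $\chi$ is a fair coin independent of each single $x_j$. While only arm 5 has been played, $(\xi_1,\xi_2)$ keeps its prior and is independent of $\zeta$, whose posterior is a nondegenerate normal law. Arms 1 to 4 each depend on a single $x_j$ and arm 6 is constant, so all five have zero gain. Arm 5 has positive gain, because its conditional mean depends on $\operatorname{sign}\zeta$. By induction it is played forever, and $\chi$ remains a fair coin.
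\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
For each $k$, choose $f_k$ with blocks $f_{k,a}=u_{k,a}/|u_{k,a}|$ when $u_{k,a}\ne0$, and any unit vector otherwise. Then $\ip{u_k}{f_k}=\|u_k\|_*$. Fix $B>0$ and compact sets $\partial_k'\subset\partial_k$. For $\theta^0\in\partial'_k$ and $0<x\le B$, put $\theta^\pm=\theta^0\pm xf_k/\sqrt T$. For large $T$, these two points have different answers, and the regions they sweep out are disjoint for different $k$.

Let $Y_t$ be the $t$-th observation. The log-likelihood ratio of $\theta^+$ to $\theta^-$ is $2xW/\sqrt T$, where
\[
W=\sum_{t=1}^T\ip{f_{k,A_t}}{Y_t-\theta^0_{A_t}}.
\]
Every block of $f_k$ is a unit vector. Under $\theta^\pm$, each summand is therefore $\cN(\pm x/\sqrt T,1)$ given the past, whatever the policy. Thus $W\sim\cN(\pm x\sqrt T,T)$. By the Neyman--Pearson lemma, the error probabilities under $\theta^+$ and $\theta^-$ sum to at least $2\Phi(-x)$.

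The volume element in these coordinates is $\|u_k\|_*T^{-1/2}\,dx\,d\sigma(\theta^0)$, and $p(\theta^\pm)/p(\theta^0)\to1$ uniformly. Hence
\[
\liminf_T\sqrt T\,\Prob(\hat S_T\ne S^*)\ge\sum_k\|u_k\|_*\int_{\partial_k'}p\,d\sigma\int_0^B2\Phi(-x)\,dx .
\]
Let $\partial_k'\uparrow\partial_k$ and $B\to\infty$, and use $\int_0^\infty2\Phi(-x)\,dx=\sqrt{2/\pi}$.
\end{proof}

If every arm is played $T/K$ times, the choice $f_k=\sqrt K\,u_k$ gives $W$ the same law. The bound then holds with $\sqrt K$ in place of $\|u_k\|_*$.

\subsection{Information Gain and Posterior Boundary Measure}

We work in the model of Section~\ref{sec:error}. The constants $c,C>0$ depend only on the model and the target, and may change between lines. Fix a history. The posterior is $\cN(m_t,\Sigma_t)$, where $\Sigma_t^{-1}=\Sigma^{-1}+\operatorname{diag}(N_t(a)I_d)$. With $v_a=1/(1+N_t(a))$, this gives
\begin{equation}
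\label{eq:compare}
c\operatorname{diag}(v_aI_d)\preceq\Sigma_t\preceq C\operatorname{diag}(v_aI_d).
\end{equation}
Let $e_t=\Prob_t(S^*\ne\hat S_t)$ be the posterior error of a most probable answer, and define
\[
s_k^2=u_k^\top\Sigma_tu_k,\qquad z_k=\frac{\ip{u_k}{m_t}-b_k}{s_k},\qquad w_k=\int_{\partial_k}p_t\,d\sigma,\qquad\rho_k=s_kw_k .
\]
Write $\supp u=\{a:u_a\ne0\}$. By \eqref{eq:compare}, $s_k^2$ is comparable to $\max_{a\in\supp u_k}v_a$. The quantity $\rho_k$ equals $\varphi(z_k)$ times the conditional probability of $\partial_k$ given $\theta\in H_k$. It is thus the Gaussian surface measure of $\partial_k$ after the posterior is standardized, and $\rho_k\le\varphi(z_k)$. Finally, put
\[
Q_a=\E_t\bigl|\E_t[\theta_a\mid S^*]-m_{t,a}\bigr|^2 .
\]

The next lemma is a uniform version of the weak-signal expansion for Gaussian channels \citep{guo2005}.

\begin{lemma}
\label{lem:expand}
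At every history, $I_t(a)\ge cQ_a$ and $|I_t(a)-Q_a/2|\le Cv_a^2$.
\end{lemma}

\begin{proof}
All expectations are under the posterior. Let $X=\theta_a-m_{t,a}$, with covariance $V\preceq Cv_aI_d$. Given $S^*=\alpha$, let $\mu_\alpha$ be the mean of $X$ and $P_\alpha$ the law of $X$ plus standard normal noise. The variational formula for relative entropy, applied to linear functions, gives
\[
\KL(P_\alpha\|\cN(0,I_d+V))\ge\tfrac12\mu_\alpha^\top(I_d+V)^{-1}\mu_\alpha .
\]
Averaging yields $I_t(a)\ge Q_a/(2+Cv_a)$. As $Q_a\le\operatorname{tr}V\le Cv_a$, both lower bounds follow.

For the upper bound, replacing the marginal law by $\cN(0,I_d)$ gives
\[
I_t(a)\le\E\,\KL(P_{S^*}\|\cN(0,I_d))=\tfrac12Q_a+\E\,\KL(P_{S^*}\|\cN(\mu_{S^*},I_d)).
\]
Let $X_1,X_2$ be conditionally independent copies of $X-\mu_{S^*}$ given $S^*$. Bounding relative entropy by the $\chi^2$-divergence, the last term is at most $\E e^{\ip{X_1}{X_2}}-1$. We have $\E\ip{X_1}{X_2}=0$ and $e^x-1-x\le x^2e^{|x|}$. Together with $|\ip{X_1}{X_2}|\le\max_i|X_i|^2$, this bounds the term by $2\E\Psi(X_1)$, where $\Psi(x)=|x|^4e^{|x|^2}$. Since $\Psi$ is even and convex, Jensen's inequality gives
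\[
\E\Psi(X_1)\le\tfrac12\E\Psi(2X)+\tfrac12\E\Psi(2\mu_{S^*})\le\E\Psi(2X).
\]
This is at most $Cv_a^2$ once $v_a$ is below a constant. For larger $v_a$, the claim follows from $I_t(a)\le\frac12\operatorname{tr}V\le C$.
\end{proof}

\begin{lemma}
\label{lem:stable}
Fix a history. Let $\tilde S$ be any finite-valued function of $\theta$, and define $\tilde Q_a$ with $\tilde S$ in place of $S^*$. For $\ell\ge1$,
\[
|Q_a-\tilde Q_a|\le Cv_a\bigl(\ell^2\,\Prob_t(S^*\ne\tilde S)+e^{-c\ell^2}\bigr).
\]
\end{lemma}

\begin{proof}
With $X$ as above, let $X'=X\mathbf 1\{|X|\le\ell\sqrt{v_a}\}$. Gaussian tails give $\E_t|X-X'|^2\le Cv_ae^{-c\ell^2}$. Conditional expectation is an $L^2$ contraction, so replacing $X$ by $X'$ changes $Q_a$ and $\tilde Q_a$ by at most $Cv_ae^{-c\ell^2}$. Next,
\[
\E_t\bigl|\E_t[X'\mid S^*]\bigr|^2=\max_{|h|\le\ell\sqrt{v_a}}\E_t\bigl[2\ip{h(S^*)}{X'}-|h(S^*)|^2\bigr],
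\]
and likewise for $\tilde S$. The integrand is at most $3\ell^2v_a$ in absolute value. The two maxima therefore differ by at most $6\ell^2v_a\Prob_t(S^*\ne\tilde S)$.
\end{proof}

Let $\mathcal I=\varphi\circ\Phi^{-1}$. This function is concave, symmetric about $1/2$, and zero at $0$ and $1$. In particular, $\mathcal I(x)\ge\sqrt{2/\pi}\min\{x,1-x\}$.

\begin{lemma}
\label{lem:iso}
At every history, $\mathcal I(e_t)\le\sum_j\rho_j$ and $e_t\le C\sum_j\rho_j$. For each $k$, there is a function $\tilde S$, constant on each side of $H_k$, with $\Prob_t(S^*\ne\tilde S)\le C\sum_{j\ne k}\rho_j$.
\end{lemma}

\begin{proof}
Standardize the posterior to the standard Gaussian measure $\gamma$. The Gaussian isoperimetric inequality \citep{borell1975,sudakov1978} states that every Borel set $A$, with $\varepsilon$-neighbourhood $A^\varepsilon$, satisfies
\[
\liminf_{\varepsilon\downarrow0}\frac{\gamma(A^\varepsilon)-\gamma(A)}{\varepsilon}\ge\mathcal I(\gamma(A)).
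\]
For a union of open polyhedral cells, the left side is the Gaussian surface measure of the faces that separate it from the other cells. Applying this to the cells with answer $\hat S_t$ gives the first claim. Every other answer has probability at most $1/2$, and hence at most $\sqrt{\pi/2}$ times its surface measure. Each face borders two answers, so summing gives the second claim.

The same isoperimetric inequality holds for $\gamma$ conditioned on a half-space $\{x_1<b\}$. Indeed, with $\beta=\Phi(b)$, that measure is the image of $\gamma$ under $x_1\mapsto\Phi^{-1}(\beta\Phi(x_1))$. This map has derivative $\beta\mathcal I(y)/\mathcal I(\beta y)\le1$, where $y=\Phi(x_1)$, and 1-Lipschitz images inherit the inequality. Let $\tilde S$ be a most probable answer on each side of $H_k$. Repeat the argument for the second claim on each side, where $\partial_k$ no longer contributes. Multiplying by the probabilities of the two sides and adding gives the third claim.
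\end{proof}

The next proof uses a Gaussian form of the Margulis--Russo formula, as in \citet{keller2012}.

\begin{lemma}[Separation inequality]
\label{lem:separation}
Under Assumption~\ref{ass:ordered}, $\rho_ks_k\le C\sqrt{e_t\bar I_t}$ for every $k$ and every history.
\end{lemma}

\begin{proof}
Choose $a\in\supp u_k$ with the largest $v_a$, so that $s_k^2\le Cv_a$. In the basis of block $a$, normalized to unit length, choose $f$ with $\ip{u_k}{f}\ne0$. Let $g$ be its ranking.

Almost every line parallel to $f$ lies in no $H_j$ and meets no intersection of two hyperplanes. On such a line, $g\circ S$ agrees off the hyperplanes with a nondecreasing step function, which jumps by at least one at each point of $\partial_k$. Let $X=\theta-m_t$, so that the derivative of $p_t$ along $f$ is $-\ip{\Sigma_t^{-1}f}{X}p_t$. Integrate by parts on each line, and then integrate over the lines. Dropping the nonnegative jumps outside $\partial_k$ gives
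\[
\E_t\bigl[g(S^*)\ip{\Sigma_t^{-1}f}{X}\bigr]\ge|\ip{u_k}{f}|\,w_k\ge cw_k .
\]
Since $\E_tX=0$, the left side equals
\[
\E_t\Bigl[\bigl(g(S^*)-g(\hat S_t)\bigr)\ip{\Sigma_t^{-1}f}{\E_t[X\mid S^*]}\Bigr]\le C\sqrt{e_t}\;|\Sigma_t^{-1}f|\Bigl(\sum_bQ_b\Bigr)^{1/2}.
\]
Here $|\Sigma_t^{-1}f|\le C/v_a$, and $\sum_bQ_b\le C\bar I_t$ by Lemma~\ref{lem:expand}. Hence $\rho_ks_k=w_ks_k^2\le Cv_aw_k\le C\sqrt{e_t\bar I_t}$.
\end{proof}

Since $s_k^2\ge c/(1+t)$, Lemmas~\ref{lem:iso} and~\ref{lem:separation} give the bound $\bar I_t\ge ce_t/(1+t)$ quoted in Section~\ref{sec:error}.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
By Theorem~\ref{thm:lower}, it suffices to show $\E e_T\le(C^*+o(1))/\sqrt T$. We treat both cases together, and refer to $n_0=\lceil T^{0.99}\rceil$ as the warm start. Let $T$ be large, $\ell=\log T$ and $v=T^{-0.99}$. In Steps~1--4, all $o(\cdot)$ and $O(\cdot)$ terms have deterministic bounds that are uniform over the histories considered.

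Call $t<T$ \emph{heavy} if $N_t(A_{t+1})\ge T^{0.99}$. At a heavy time the action maximizes the gain. At most $K\lceil T^{0.99}\rceil$ times are not heavy. Call a hyperplane \emph{near} if it is within distance $T^{-0.3}$ of $\theta$. Let $\mathcal E$ be the event that at most one hyperplane is near and that
\[
(\theta-m_t)^\top\Sigma_t^{-1}(\theta-m_t)\le\ell^2\qquad\text{for all }t\le T.
\]
Each of these quadratic forms has the $\chi^2_{Kd}$ law. Two nonparallel hyperplanes are both near with probability $O(T^{-0.6})$, and two parallel ones cannot both be near for large $T$. Thus $\Prob(\mathcal E^c)=O(T^{-0.6})$.

\paragraph{Step 1: One hyperplane carries the uncertainty.}
Work on $\mathcal E$, at a heavy time $t$ with $e_t\ge T^{-3/4}$, and put $a=A_{t+1}$. Then $v_a\le v\le e_t$. Lemma~\ref{lem:expand}, together with Lemma~\ref{lem:stable} for the constant $\tilde S=\hat S_t$, gives
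\[
\bar I_t=I_t(a)\le Cv(\ell^2e_t+e^{-c\ell^2})+Cv^2\le C\ell^2ve_t .
\]
In the ordered case, Lemma~\ref{lem:separation} then yields
\begin{equation}
\label{eq:rho}
\rho_js_j\le C\ell\sqrt v\,e_t\qquad\text{for all }j.
\end{equation}
If $s_j\ge T^{-1/3}$, it follows that $\rho_j\le C\ell T^{1/3-0.495}e_t=o(T^{-1/7}e_t)$. With the warm start there is no such $j$, because $s_j^2\le Cv$ for all $j$. If $s_j<T^{-1/3}$ and $H_j$ is not near, then $|z_j|\ge T^{1/30}-\ell$ on $\mathcal E$. In that case $\rho_j\le\varphi(z_j)$ is smaller than every power of $T$.

The hyperplanes that are not near thus contribute at most $T^{-1/7}e_t$ to $\sum_j\rho_j$. By Lemma~\ref{lem:iso}, a near hyperplane $H_k$ exists. It is unique on $\mathcal E$, so it does not depend on $t$, and
\begin{equation}
\label{eq:single}
\sum_{j\ne k}\rho_j\le T^{-1/7}e_t .
\end{equation}
Lemma~\ref{lem:iso} also gives $\rho_k\ge ce_t$. By \eqref{eq:rho} in the ordered case, and directly with the warm start,
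\begin{equation}
\label{eq:sharp}
s_k^2\le C\ell^2v,\qquad\text{and hence}\qquad v_b\le C\ell^2v\quad\text{for all }b\in\supp u_k.
\end{equation}

\paragraph{Step 2: The selected arm is under-sampled.}
Write $u,s,z$ for $u_k,s_k,z_k$. By \eqref{eq:single}, the function $\tilde S$ of Lemma~\ref{lem:iso} satisfies $\Prob_t(S^*\ne\tilde S)\le CT^{-1/7}e_t$. The posterior errors for $S^*$ and $\tilde S$ differ by at most this amount. So $\tilde S$ takes different values on the two sides of $H_k$, and
\begin{equation}
\label{eq:half}
e_t=(1+o(1))\,\Phi(-|z|).
\end{equation}
Gaussian regression on $\ip u\theta$ gives
\[
\tilde Q_b=\frac{J\,|(\Sigma_tu)_b|^2}{s^2},\qquad J=\frac{\varphi(z)^2}{\Phi(z)\Phi(-z)}\ge\frac2\pi\Phi(-|z|)\ge ce_t .
\]
For $b\in\supp u\cup\{a\}$, Lemmas~\ref{lem:expand} and~\ref{lem:stable}, \eqref{eq:sharp} and $e_t\ge T^{-3/4}$ imply
\begin{equation}
\label{eq:gain}
I_t(b)=\tfrac12\tilde Q_b+O\bigl(\ell^4vT^{-1/7}e_t+\ell^4v^2\bigr)=\tfrac12\tilde Q_b+o(e_t/T).
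\end{equation}
The identity $\Sigma_t^{-1}\Sigma_tu=u$ and the bound $|\Sigma_tu|\le Cs$ give
\begin{equation}
\label{eq:block}
N_t(b)\,(\Sigma_tu)_b=u_b+O(s)\qquad\text{for every }b.
\end{equation}

Let $r=\max_{b\in\supp u}|u_b|/N_t(b)$, attained at $b^*$. Then $r\ge c/T$ and $s^2\le Cr$. By \eqref{eq:block}, $|(\Sigma_tu)_{b^*}|=(1+o(1))r$, and so $\tilde Q_{b^*}\ge cJr\ge ce_t/T$. Since $I_t(a)\ge I_t(b^*)$, \eqref{eq:gain} yields $|(\Sigma_tu)_a|\ge(1-o(1))r$. If $u_a$ were zero, \eqref{eq:block} would give $|(\Sigma_tu)_a|\le C\ell v^{3/2}=o(1/T)$, a contradiction. Therefore
\begin{equation}
\label{eq:track}
a\in\supp u,\qquad\frac{N_t(a)}{|u_a|}\le(1+o(1))\min_{b\in\supp u}\frac{N_t(b)}{|u_b|}.
\end{equation}

\paragraph{Step 3: The limiting allocation.}
Let $\tau$ be the first $t$ such that either $e_t<T^{-3/4}$, or $t$ is heavy and $t\ge T-K\lceil T^{0.99}\rceil-1$. This is a stopping time with $\tau<T$. The process $e_t$ is one minus a maximum of martingales, so it is a supermartingale and $\E e_T\le\E e_\tau$.

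On $\mathcal E\cap\{e_\tau\ge T^{-3/4}\}$, the time $\tau=(1-o(1))T$ is heavy. Steps~1 and~2 apply, with the same $k$, at every heavy $t\le\tau$. Put $x=\min_{b\in\supp u}N_\tau(b)/|u_b|$. For each arm, either its count is at most $\lceil T^{0.99}\rceil$, or its last play was selected at a heavy time and satisfies \eqref{eq:track}. Hence
\[
|u_a|\,x\le N_\tau(a)\le(1+o(1))|u_a|\,x+o(T)\qquad\text{for every }a.
\]
Summing over $a$ gives $x=(1+o(1))T/\|u\|_*$.

Put $n_{k,a}=\lfloor T|u_{k,a}|/\|u_k\|_*\rfloor$. For a deterministic sequence $\delta_T\to0$, let $\mathcal D_k\in\cF_\tau$ be the event that \eqref{eq:single} holds at time $\tau$ and that $|N_\tau(a)-n_{k,a}|\le\delta_TT$ for all $a\in\supp u_k$. We have shown that $\delta_T$ can be chosen so that $\mathcal E\cap\{e_\tau\ge T^{-3/4}\}\subseteq\bigcup_k\mathcal D_k$. Therefore
\begin{equation}
\label{eq:split}
\E e_T\le T^{-3/4}+O(T^{-0.6})+\sum_k\E[e_\tau\mathbf 1_{\mathcal D_k}].
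\end{equation}

\paragraph{Step 4: From the error to the boundary.}
Fix $k$, and evaluate all quantities at $\tau$ on $\mathcal D_k$. Define $y$ by $y_a=u_a/N_\tau(a)$ on $\supp u$ and $y_a=0$ elsewhere. Then $|y|=O(1/T)$, $s=O(T^{-1/2})$ and
\begin{equation}
\label{eq:u}
u=\Sigma_\tau^{-1}y-\Sigma^{-1}y .
\end{equation}
Taking the inner product with $\Sigma_\tau u$ gives $s^2=\ip yu+O(s/T)=(1+o(1))\|u\|_*^2/T$.

Equation \eqref{eq:half} used only \eqref{eq:single}, so it holds on $\mathcal D_k$. Concavity of $\mathcal I$ gives
\[
\mathcal I(x')\ge\min\Bigl\{\frac{x'}{x},\frac{1-x'}{1-x}\Bigr\}\,\mathcal I(x)\qquad\text{for }x,x'\in(0,1).
\]
With $x=\Phi(-|z|)\le1/2$ and $x'=e_\tau$, this yields $\mathcal I(e_\tau)\ge(1-o(1))\varphi(z)$. Lemma~\ref{lem:iso}, \eqref{eq:single} and $e_\tau\le C\varphi(z)$ then give $\rho_k\ge(1-o(1))\varphi(z)$. Writing $R(z)=\Phi(-|z|)/\varphi(z)$, we conclude that
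\[
e_\tau\le(1+o(1))\,\rho_kR(z)=(1+o(1))\,\frac{\|u\|_*}{\sqrt T}\,w_kR(z).
\]
Let $\Prob_{\theta^0}$ be the law of the run when the parameter is $\theta^0$. By Bayes' formula, $p_\tau(\theta^0)/p(\theta^0)$ is the density of $\Prob_{\theta^0}$ with respect to $\Prob$ on $\cF_\tau$, for every $\theta^0$. Tonelli's theorem gives
\begin{equation}
\label{eq:boundary}
\E[e_\tau\mathbf 1_{\mathcal D_k}]\le(1+o(1))\frac{\|u\|_*}{\sqrt T}\int_{\partial_k}p(\theta^0)\,\E_{\theta^0}[R(z)\mathbf 1_{\mathcal D_k}]\,d\sigma(\theta^0).
\end{equation}

\paragraph{Step 5: The law of $z$ on the boundary.}
Fix $\theta^0\in\partial_k$ and work under $\Prob_{\theta^0}$. Let $Z_a(n)=\sum_{i\le n}(Y_{a,i}-\theta^0_a)$ and $Z=(Z_a(N_\tau(a)))_a$. The posterior mean satisfies
\[
\Sigma_\tau^{-1}(m_\tau-\theta^0)=\Sigma^{-1}(m-\theta^0)+Z .
\]
With probability tending to one, $|Z_a(n)|\le\ell\sqrt n$ for all $a$ and all $n\le T$. By \eqref{eq:compare}, this implies $|m_\tau-\theta^0|=O_P(\ell)$. Since $\ip u{\theta^0}=b_k$, \eqref{eq:u} shows that on $\mathcal D_k$,
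\[
sz=\ip u{m_\tau-\theta^0}=\sum_{a\in\supp u}\frac{\ip{u_a}{Z_a(N_\tau(a))}}{N_\tau(a)}+O_P(\ell/T).
\]
Kolmogorov's maximal inequality gives $\max_{|n-n_{k,a}|\le\delta_TT}|Z_a(n)-Z_a(n_{k,a})|=o_P(\sqrt T)$. Hence $(z-G_T)\mathbf 1_{\mathcal D_k}\to0$ in probability, where
\[
G_T=\frac{\sqrt T}{\|u\|_*}\sum_{a\in\supp u}\frac{\ip{u_a}{Z_a(n_{k,a})}}{n_{k,a}}
\]
is centered normal with variance tending to one. The function $R$ is nonnegative, bounded and uniformly continuous. Therefore
\[
\limsup_T\E_{\theta^0}[R(z)\mathbf 1_{\mathcal D_k}]\le\int_\R R(x)\varphi(x)\,dx=\int_\R\Phi(-|x|)\,dx=\sqrt{2/\pi}.
\]
The density $p$ is integrable on $H_k$, so the reverse Fatou lemma applies in \eqref{eq:boundary}. Substituting into \eqref{eq:split} gives $\limsup_T\sqrt T\,\E e_T\le C^*$.
\end{proof}

\end{document}
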